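\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathbb M}
\newcommand{\Sph}{\mathbb S^{N-1}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\de}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cof}{cof}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{ass}[theorem]{Assumptions}
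\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Frame-indifferent homogenization of structured deformations]{Frame-indifferent homogenization of structured deformations: the closure problem in dimension three and higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The closure of the set of energies of structured deformations obtained by periodic homogenization of frame-indifferent media is determined in dimension $N\ge3$. The media have a bulk density with $p$-growth, $p>1$, and a coercive sublinear interfacial density, with no bound on their contrast. The closure is taken uniformly over all strains and jumps, with the weights given by the growth of the densities. Besides invariance under rotations and the conditions shared by all periodic media, there is exactly one further restriction, a superadditivity inequality for the cost of large disarrangements. It gives optimal bounds on this cost in terms of the effective surface energy, by an absolutely summing norm and a nuclear norm. In particular, some convex frame-indifferent energies are limits, in this sense, of homogenized energies, but not of energies of frame-indifferent media.
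\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec_intro}

A constitutive law can be postulated, subject to general principles such as frame indifference and stability, or it can be derived from a microstructure. The closure problem of the theory of composites asks whether the two procedures lead to the same laws. In three-dimensional linear elasticity they do \cite{MC,CES}. We solve this problem for structured deformations, where the answer is different.

Let $\M\coloneqq\R^{N\times N}$ and $p>1$. A structured deformation \cite{DPO,CF} of a body $\Omega\subset\R^N$ consists of a map $g\in SBV(\Omega;\R^N)$ and a field $G\in L^p(\Omega;\M)$. It describes sequences of deformations with $u_n\to g$ in $L^1$ and $\nabla u_n\rightharpoonup G$ in $L^p$. The disarrangement tensor $\nabla g-G$ records the jumps of $u_n$ that have spread over the volume. The field theory of Deseri and Owen \cite{DO} takes a free energy depending on $(\nabla g,G)$ as a datum, whereas Choksi and Fonseca \cite{CF} derive one by relaxation.

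Amar, Matias, Morandotti, and Zappale \cite{AMMZ} carried out this derivation for a periodic \emph{medium}, that is, a pair $(W,\psi)$ satisfying Assumptions~\ref{ass} below. They proved that the least limit of
\[
\int_\Omega W(nx,\nabla u_n)\de x+\int_{\Omega\cap S_{u_n}}\psi(nx,[u_n],\nu_{u_n})\de\cH^{N-1}
\]
along such sequences is
\begin{equation}\label{Ihom}
I_{\hom}(g,G)=\int_\Omega H_{\hom}(\nabla g,G)\de x+\int_{\Omega\cap S_g}h_{\hom}([g],\nu_g)\de\cH^{N-1},
\end{equation}
with densities given by the cell formulae \eqref{Hhom} and \eqref{hhom}. The hypotheses were weakened in \cite{BMZ}, and the relaxation theory was extended to cohesive interfaces in \cite{DF}. These results lead from a medium to its energy, but the structure of that energy is hard to read from the cell formulae; see \cite{FG} for the same difficulty in Hencky plasticity.

We ask which energies are produced in this way. The analogous question in classical elasticity is trivial, since a quasiconvex density is its own homogenization. Here $H_{\hom}$ depends on two matrices and $W$ on one, so that no such answer is available. The media of mechanical interest are the \emph{frame-indifferent} ones, for which
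\[
W(x,R\xi)=W(x,\xi),\qquad \psi(x,R\lambda,\nu)=\psi(x,\lambda,\nu)\qquad\text{for all }R\in SO(N).
\]
We say that a pair of functions $H\colon\M\times\M\to[0,+\infty)$, $h\colon\R^N\times\Sph\to[0,+\infty)$ is \emph{attainable} by a class of media if, for every $\eps>0$, some medium of the class satisfies
\begin{equation}\label{attain}
|H_{\hom}-H|\le\eps(1+H),\qquad |h_{\hom}-h|\le\eps h\qquad\text{everywhere.}
\end{equation}
If $I$ is the functional \eqref{Ihom} with densities $H$ and $h$, then \eqref{attain} gives $|I_{\hom}-I|\le\eps(|\Omega|+I)$ on all structured deformations at once. A \emph{gauge} is a finite, non-negative, convex, positively one-homogeneous function. Our main result is the following.

\begin{theorem}\label{thm_main}
Let $N\ge3$ and $p>1$. A pair $(H,h)$ is attainable by frame-indifferent media if and only if there is a gauge $\Psi$ on $\M$, vanishing only at $0$, such that the following conditions hold for all $A,B,M\in\M$.
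\begin{itemize}
\item[(i)] $H$ is continuous and cross-quasiconvex, that is,
\[
H(A,B)\le\int_Q H(A+\nabla\varphi,G)\de x
\]
whenever $\varphi$ is Lipschitz and periodic on the unit cube $Q$, and $G\in L^\infty(Q;\M)$ has mean $B$.
\item[(ii)] $H(A+M,B)\le H(A,B)+\Psi(M)$.
\item[(iii)] $c|B|^p-C\le H(0,B)\le C(1+|B|^p)$ for some constants $c,C>0$, and
\[
H(A,B)=\Psi(A)+H(0,B)+o(|A|+|B|^p)\qquad\text{as }|A|+|B|\to\infty.
\]
\item[(iv)] $h(\lambda,\nu)=\Psi(\lambda\otimes\nu)$ for all $\lambda\in\R^N$ and $\nu\in\Sph$.
\item[(v)] $H(RA,RB)=H(A,B)$ for all $R\in SO(N)$.
\item[(vi)] For every finite family $\{L_k\}\subset\M$,
\[
\sum_k|L_k\lambda|\le|\lambda|\ \text{ for all }\lambda\in\R^N\quad\Longrightarrow\quad\sum_k\Psi(L_kM)\le\Psi(M).
\]
\end{itemize}
In this case the media can be chosen with $\psi(x,\lambda,\nu)=\tau(x)|\lambda|$.

A pair is attainable by arbitrary media if and only if it satisfies {\rm(i)--(iv)} for some such $\Psi$.
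\end{theorem}

By (iii), $\Psi(M)=\lim_{t\to+\infty}H(tM,0)/t$ is the cost of large disarrangements. One would expect frame indifference of the constituents to leave only the trace (v). The theorem shows that it also leaves (vi), and nothing else. The next result shows that (vi) is a real restriction. For a norm $\phi$ on $\R^N$ set, with finite sums,
\begin{align*}
\Psi^-_\phi(M)&\coloneqq\sup\Big\{\sum_k\phi(M^{T}\theta_k):\ \sum_k|\theta_k\cdot\lambda|\le|\lambda|\text{ for all }\lambda\in\R^N\Big\},\\
\Psi^+_\phi(M)&\coloneqq\inf\Big\{\sum_k|\lambda_k|\phi(n_k):\ M=\sum_k\lambda_k\otimes n_k\Big\}.
\end{align*}
These are the absolutely summing norm and the nuclear norm \cite{DJT} of the operator $M^T\colon(\R^N,|\cdot|)\to(\R^N,\phi)$.

\begin{theorem}\label{thm_bounds}
Let $N\ge3$ and $p>1$. If $(H,h)$ is attainable by frame-indifferent media, then $h(\lambda,\nu)=|\lambda|\phi(\nu)$ for a norm $\phi$, and
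\[
\Psi^-_\phi\le\Psi\le\Psi^+_\phi .
\]
Both bounds are optimal for every norm $\phi$: the densities $\Psi_\phi^\pm(A-B)+|B|^p$, paired with $|\lambda|\phi(\nu)$, are attainable by frame-indifferent media. On the other hand, the convex frame-indifferent pair
\begin{equation}\label{frob}
H(A,B)=|A-B|+|B|^p,\qquad h(\lambda,\nu)=|\lambda|,
\end{equation}
built on the Frobenius norm, is attainable by arbitrary media but not by frame-indifferent ones.
\end{theorem}

For a homogeneous frame-indifferent medium, \v Silhav\'y's formula \cite{S} (see also \cite{EKM}) always gives the upper bound. A microstructure can lower it. For instance, if $N=3$ and $h(\lambda,\nu)=|\lambda|$, the possible values of $\Psi(I)$ fill the interval $[2,3]$, while the Frobenius norm of $I$ is $\sqrt3$. The closest earlier closure result for interfacial energies is scalar: isotropic periodic perimeters of unbounded contrast approximate every symmetric anisotropy \cite[Section~7]{CGN}. Condition (vi) is invisible there, as scalar gradients have rank at most one.

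The necessity of (i)--(vi) is short, and most of the paper is a construction. We first reduce $H$ to finitely many states. We then show that (vi) is what allows a finite network of breakable wires to reproduce $\Psi$. This step adapts the duality between expressibility and fractional polymorphisms in valued constraint satisfaction \cite{CCCJZ}; the chain rule reduces the nonlinear conditions of that theory to the linear condition (vi). Finally, we couple the network to multistable elastic bodies that store the state. Their rigidity rests on the weak continuity of minors, as in \cite{Re,Sv}. The use of thin connections of high contrast follows \cite{CES}, and the convexity notion in (i) comes from \cite{FKP,LDR}. The hypothesis $N\ge3$ is used to keep the wires apart. We do not settle the planar case, nor the closure under fixed bounds on the contrast.

Section~\ref{sec_prel} fixes the notation. Section~\ref{sec_prop} states the assumptions and derives the properties of the homogenized densities. The two theorems are proved in Section~\ref{sec_proof}, and the multistable bodies are constructed in Appendix~\ref{app}.

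\section{Preliminaries}\label{sec_prel}

\subsection{Notation}
\begin{itemize}
\item $Q\coloneqq[0,1)^N$, and $Q_\nu$ is an open unit cube centred at $0$ with two faces normal to $\nu$. The componentwise integer part of $x$ is $\lfloor x\rfloor$.
\item $|\cdot|$ is the Euclidean norm, the Frobenius norm, or the Lebesgue measure. The open $\delta$-neighbourhood of a set $Y$ is $Y^\delta$.
\item For $u\in SBV$ we write $Du=\nabla u\de x+D^su$, with $D^su=[u]\otimes\nu_u\,\cH^{N-1}$ on the jump set $S_u$; see \cite{AFP}.
\item $\langle f\rangle$ is the mean per unit volume of a periodic function or measure $f$.
\item $\mathrm d\omega$ is the uniform probability measure on $\Sph$.
\end{itemize}

\subsection{Function spaces}
For $A\in\M$ and $k\in\N$, let $\cA_k(A)$ be the set of $u\in SBV_{\rm loc}(\R^N;\R^N)$ such that $\nabla u\in L^p_{\rm loc}$ and $u-Ax$ is $kQ$-periodic. Let $\cA(A)\coloneqq\bigcup_k\cA_k(A)$.

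\begin{lemma}\label{alberti}
If $f\in L^p_{\rm loc}(\R^N;\M)$ is $kQ$-periodic, there is $v\in\cA_k(0)$ with $\nabla v=f$ and $\langle|D^sv|\rangle\le C_N\langle|f|\rangle$.
\end{lemma}
\begin{proof}
On each unit cube, Alberti's theorem \cite[Theorem~3]{Al} gives $v\in SBV$ with $\nabla v=f$ and total variation at most $C_N\|f\|_{L^1}$. Subtract its mean. The Poincar\'e and trace inequalities then bound the jumps between adjacent cubes.
\end{proof}

We also need a standard Lipschitz truncation (compare \cite{Zh} and \cite[Chapter~5]{AFP}).

\begin{lemma}\label{trunc}
Let $\Omega$ be bounded, open, and convex, and let $u_n\in SBV(\Omega;\R^N)$. Assume that, for some $C$, the measures $\mu_n\coloneqq(|\nabla u_n|-C)^+\de x+|D^su_n|$ satisfy $\mu_n(\Omega)\to0$. Then there are equi-Lipschitz maps $w_n$ with $\|\nabla w_n-\nabla u_n\|_{L^1(\Omega)}\to0$.
\end{lemma}
\begin{proof}
The maximal function of $\mu_n$ is at most $1$ outside a set of measure $O(\mu_n(\Omega))$. Outside this set and a null set, $u_n$ is Lipschitz with a fixed constant, by the Poincar\'e inequality on intersections of $\Omega$ with balls. Let $w_n$ be a Lipschitz extension. The gradients agree a.e.\ where the maps agree, and they are equi-integrable.
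\end{proof}

\section{Standing assumptions and restrictions on the homogenized densities}\label{sec_prop}

The following hypotheses are those of \cite{AMMZ}, for $\R^N$-valued deformations. The constants depend on the medium.

\begin{ass}\label{ass}
The functions $W\colon\R^N\times\M\to[0,+\infty)$ and $\psi\colon\R^N\times\R^N\times\Sph\to[0,+\infty)$ are continuous and $Q$-periodic in $x$. For some $c,C>0$ and some modulus of continuity $\omega_W$:
\begin{enumerate}
\item $W(x,\xi)\ge c|\xi|^p-C$;
\item $|W(x,\xi)-W(x,\xi')|\le C|\xi-\xi'|(1+|\xi|+|\xi'|)^{p-1}$;
\item $|W(x,\xi)-W(x',\xi)|\le\omega_W(|x-x'|)(1+|\xi|^p)$;
\item $\psi(x,\cdot,\nu)$ is a gauge, and $c|\lambda|\le\psi(x,\lambda,\nu)=\psi(x,-\lambda,-\nu)\le C|\lambda|$.
\end{enumerate}
\end{ass}

For $u\in\cA_k(A)$ let $\cE(u)\coloneqq\cB(u)+\cS(u)$, where
\[
\cB(u)\coloneqq\frac1{k^N}\int_{kQ}W(x,\nabla u)\de x,\qquad
\cS(u)\coloneqq\frac1{k^N}\int_{kQ\cap S_u}\psi(x,[u],\nu_u)\de\cH^{N-1}.
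\]
Let $s_{\lambda,\nu}$ equal $\lambda$ on $\{x\cdot\nu>0\}$ and $0$ elsewhere. The densities in \eqref{Ihom} are
\begin{align}
H_{\hom}(A,B)&\coloneqq\inf\{\cE(u): u\in\cA(A),\ \langle\nabla u\rangle=B\},\label{Hhom}\\
h_{\hom}(\lambda,\nu)&\coloneqq\lim_{T\to+\infty}\frac1{T^{N-1}}\inf_v\int_{TQ_\nu\cap S_v}\psi(x,[v],\nu_v)\de\cH^{N-1},\label{hhom}
\end{align}
where $v\in SBV(TQ_\nu;\R^N)$ has $\nabla v=0$ and boundary trace $s_{\lambda,\nu}$. We also define
\[
\Psi_{\hom}(M)\coloneqq\inf\{\cS(u):u\in\cA_1(M),\ \nabla u=0\}.
\]

\begin{remark}
In \cite{AMMZ} the competitors for $H_{\hom}$ do not jump across the faces of the periodicity cell. This does not affect the infimum, since it can be arranged by an arbitrarily small translation of $u$.

The surface density appears in \cite{AMMZ} both as the limit \eqref{hhom} and as an infimum over $T\in\N$. We use the limit, which is the quantity produced by the proof of \eqref{Ihom}. The infimum can be smaller. Take $\nu=(e_1+e_2)/\sqrt2$, let $Q_\nu$ be obtained by a rotation in the $(e_1,e_2)$-plane, and let $\psi=\tau(x)|\lambda|$ with $\tau$ very small on $Q_\nu\cap\nu^\perp$ and $\tau=1$ near $\{x_2=1/2\}$.
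\end{remark}

\begin{proposition}\label{necessary}
For every medium, $(H_{\hom},h_{\hom})$ satisfies {\rm(i)--(iv)} with the gauge $\Psi_{\hom}$, which vanishes only at $0$. For a frame-indifferent medium, {\rm(v)} and {\rm(vi)} hold too.
\end{proposition}

Identities like (iv) are known for homogeneous media \cite{S} and for periodic perimeters \cite{CT}.

\begin{proof}
We omit the subscript ``hom'' and put $V\coloneqq H(0,\cdot)$.

\emph{Step 1: condition {\rm(ii)}.} Competitors can be added and $\cS$ is sublinear, so $\Psi$ is sublinear and (ii) holds. The competitor $M\lfloor x\rfloor$ and the identity $\langle Du\rangle=M$ give $c|M|\le\Psi(M)\le C|M|$. Moreover,
\begin{equation}\label{key}
\Psi(M)\le\cS(u)+C\langle|\nabla u|\rangle\qquad\text{for all }u\in\cA(M).
\end{equation}
To see this, subtract from $u$ the function given by Lemma~\ref{alberti} for $f=\nabla u$, and average the integer translates of the difference over one period.

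\emph{Step 2: condition {\rm(iii)}.} The competitor $B(x-\lfloor x\rfloor)$ and Jensen's inequality give the bounds on $V$. Let $u$ be a competitor in \eqref{Hhom} with $\cE(u)\le H(A,B)+1$. By (ii) and \eqref{key}, $\cB(u)\le V(B)+1+C\langle|\nabla u|\rangle$. Hence
\begin{equation}\label{Lp}
\langle|\nabla u|^p\rangle\le C(1+|B|^p).
\end{equation}
Lemma~\ref{alberti} gives $V(B)\le\cB(u)+C\langle|\nabla u|\rangle$. Adding \eqref{key}, we obtain
\[
0\le\Psi(A)+V(B)-H(A,B)\le C(1+|B|),
\]
which implies (iii) because $p>1$.

\emph{Step 3: condition {\rm(i)}.} By (ii), $H$ is Lipschitz in $A$. Adding $(B'-B)(x-\lfloor x\rfloor)$ to $u$ and using \eqref{Lp}, we see that it is locally Lipschitz in $B$. It therefore suffices to consider the case where $(A+\nabla\varphi,G)$ takes a constant value $(A_i,B_i)$ on each simplex $\Delta_i$ of a triangulation of $Q$. Let $u_i$ be a competitor for $H(A_i,B_i)$, and define $u^k\in\cA_k(A)$ by
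\[
u^k(x)\coloneqq Ax+k\varphi(x/k)+u_i(x)-A_ix\qquad\text{on }k\Delta_i .
\]
The functions $u_i-A_ix$ are periodic, so the jumps on the faces cost $O(k^{N-1})$ by the trace inequality. Thus $\cE(u^k)\to\sum_i|\Delta_i|\cE(u_i)$ and $\langle\nabla u^k\rangle\to B$. The continuity of $H$ gives (i).

\emph{Step 4: condition {\rm(iv)}.} Let $M=\lambda\otimes\nu$, $\ell=\sqrt T$, and $\Sigma\coloneqq\{x\in(T-1)Q_\nu:0<x\cdot\nu<\ell\}$. Given a competitor $u$ for $\Psi(M)$, let $v=u/\ell$ in $\Sigma$ and $v=s_{\lambda,\nu}$ elsewhere. As $u-Mx$ is periodic, the two large faces of $\Sigma$ cost $O(T^{N-1}/\ell)$. The remaining jumps outside $\Sigma$ cost $O(\ell T^{N-2})$. So the energy of $v$ is $T^{N-1}(\cS(u)+o(1))$.

Conversely, let $v$ be a competitor in \eqref{hhom}. Let $f=Mx/\ell$ in $\Sigma$ and $f=s_{\lambda,\nu}$ elsewhere. Extend $v-f$ by zero outside $TQ_\nu$ and put
\[
u(x)\coloneqq Mx+T^{1-N}\sum_{z\in\Z^N}(v-f)(x+z).
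\]
Every translate of $\Z^N$ has $\ell T^{N-1}(1+O(1/\ell))$ points in $\Sigma$, so $\nabla u=O(1/\ell)$. Also $|D^sf|(TQ_\nu)=O(\ell T^{N-2})$. By \eqref{key} and subadditivity, $\Psi(M)$ is at most $T^{1-N}$ times the energy of $v$, plus an error $O(1/\ell)$ independent of $v$. Hence the limit \eqref{hhom} exists and equals $\Psi(M)$.

\emph{Step 5: conditions {\rm(v)} and {\rm(vi)}.} For a frame-indifferent medium $\cE(Ru)=\cE(u)$, which gives (v). Moreover $\psi(x,\lambda,\nu)=|\lambda|\psi(x,e_1,\nu)$, so $\sum_k\cS(L_ku)\le\cS(u)$ for every family as in (vi). If $u$ is a competitor for $\Psi(M)$, then $L_ku$ is one for $\Psi(L_kM)$, and (vi) follows.
\end{proof}

We next examine condition (vi).

\begin{proposition}\label{norms}
Let $\Psi$ be a gauge on $\M$ that vanishes only at $0$ and satisfies {\rm(vi)}. Then $\Psi(RM)=\Psi(M)$ for $R\in O(N)$, there is a norm $\phi$ with $\Psi(\lambda\otimes n)=|\lambda|\phi(n)$, and $\Psi^-_\phi\le\Psi\le\Psi^+_\phi$.

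Conversely, for every norm $\phi$, the functions $\Psi^\pm_\phi$ are norms that satisfy {\rm(vi)} and equal $|\lambda|\phi(n)$ at $\lambda\otimes n$. For the Euclidean norm,
\begin{equation}\label{meanwidth}
\Psi^-_{|\cdot|}(M)=\frac1{\beta_N}\int_{\Sph}|M\omega|\de\omega,\qquad\beta_N\coloneqq\int_{\Sph}|\omega_1|\de\omega<\frac1{\sqrt N}.
\end{equation}
\end{proposition}
\begin{proof}
Condition (vi) for a single orthogonal matrix gives the invariance. Thus $\phi(n)\coloneqq\Psi(e_1\otimes n)$ is a norm with the stated property. Subadditivity gives $\Psi\le\Psi_\phi^+$, and (vi) with $L_k=e_1\otimes\theta_k$ gives $\Psi_\phi^-\le\Psi$.

By its definition, $\Psi^-_\phi$ is sublinear, even, positive away from $0$, and equal to $|\lambda|\phi(n)$ at $\lambda\otimes n$. It is thus a norm below $\Psi^+_\phi$, and so $\Psi^+_\phi$ has the same properties. Let $\{L_k\}$ be as in (vi). If $\{\theta_{kl}\}_l$ is admissible in the definition of $\Psi^-_\phi$ for each $k$, then so is $\{L_k^T\theta_{kl}\}_{k,l}$. This proves (vi) for $\Psi^-_\phi$. If $M=\sum_l\lambda_l\otimes n_l$, then
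\[
\sum_k\Psi_\phi^+(L_kM)\le\sum_{k,l}|L_k\lambda_l|\phi(n_l)\le\sum_l|\lambda_l|\phi(n_l),
\]
which proves it for $\Psi^+_\phi$.

Formula \eqref{meanwidth} is classical \cite{Ga}, and it follows from the above. Its right-hand side satisfies (vi) and equals $|\lambda||n|$ at $\lambda\otimes n$, so it dominates $\Psi^-_{|\cdot|}$. For the reverse inequality, choose the $\theta_k$ from Riemann sums for $\beta_N^{-1}\int|\omega\cdot\lambda|\de\omega=|\lambda|$, and note that $M$ and $M^T$ have the same singular values. The bound on $\beta_N$ is the strict Cauchy--Schwarz inequality.
\end{proof}

\section{Proof of Theorems~\ref{thm_main} and~\ref{thm_bounds}}\label{sec_proof}

We begin with necessity. Suppose that \eqref{attain} holds for media with densities $H_n,h_n,\Psi_n$ and errors $\eps_n\to0$. Then $H\le C(1+|A|+|B|^p)$ and $H_n\to H$ locally uniformly. Since $\Psi_n(M)=\lim_{t\to+\infty}H_n(tM,0)/t$, the corresponding limit $\Psi$ for $H$ exists, and $|\Psi_n-\Psi|\le\eps_n\Psi$. All the conclusions of Proposition~\ref{necessary} now pass to the limit. For (iii), note that the remainders for $H$ and $H_n$ differ by at most $C\eps_n(1+|A|+|B|^p)$.

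We prove the two sufficiency statements together, using a group $\cR$ and a finite set $\cG$ of gauges on $\R^N$.
\begin{itemize}
\item If (i)--(vi) are assumed, let $\cR\coloneqq SO(N)$ and $\cG\coloneqq\{|\cdot|\}$.
\item If only (i)--(iv) are assumed, let $\cR\coloneqq\{I\}$, and let $\cG$ consist of $|\lambda|$, $(\pm\lambda_1)^+$, $|\lambda_i|$, and $|\lambda_1-\lambda_i|$ for $1\le i\le N$, where $\lambda_i$ are the components of $\lambda$.
\end{itemize}
Fix $\eps\in(0,1)$. Constants denoted by $C_0$ depend only on $N$, $p$, and $H$. Those denoted by $C$ may also depend on $\eps$ and on the objects already constructed. For $s,t\ge0$ we write
\[
s\preceq t\qquad\text{if}\qquad s\le(1+C_0\eps)t+C_0\eps .
\]
We will construct an $\cR$-invariant medium with $H\preceq H_{\hom}\preceq H$.

\subsection{The bulk energy density: reduction to finitely many states}

\begin{lemma}\label{states}
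There are finitely many triples $(A_j,B_j,\kappa_j)\in\M\times\M\times[0,+\infty)$ and a convex function $U\colon\M\to[0,+\infty)$ with the following properties. One has $U(0)=0$, $U(RZ)=U(Z)$ for $R\in\cR$, and $c|Z|^p-C\le U(Z)\le C(1+|Z|^p)$. Moreover, for all $j$ and all $A,B,Z,Z'\in\M$,
\begin{gather}
H(A_j,B_j+Z)\le\kappa_j+U(Z),\label{S1}\\
\min_j\{\kappa_j+\Psi(A-A_j)+U(B-B_j)\}\preceq H(A,B),\label{S2}\\
U(Z+Z')\le(1+\eps)U(Z)+\eps+C|Z'|^p.\label{S3}
\end{gather}
\end{lemma}
\begin{proof}
By (i), $H$ is convex in $B$. Hence $V\coloneqq H(0,\cdot)$ satisfies
\[
|V(B)-V(B')|\le C_0|B-B'|(1+|B|+|B'|)^{p-1}.
\]
By (iii) we can fix $r\ge1$ such that $\Psi(A)+V(B)\le(1+\eps)H(A,B)$ when $\max\{|A|,|B|\}\ge r$, and such that $|B|^p\le C_0V(B)$ and $|B|\le\eps V(B)$ when $|B|\ge r$. Put
\[
\theta(B)\coloneqq\min\{1,\eps\log^+(|B|/r)\}.
\]
Given $B,B'$ with $b\coloneqq\max\{|B|,|B'|\}\ge r$, write $\theta=\theta(B)$ and $\theta'=\theta(B')$. Then $|\theta-\theta'|\min\{|B|,|B'|\}\le\eps b$ and $1\le C_0\eps b^p$. In $(1-\theta')B'+\theta B$, change the coefficient of the smaller matrix so as to obtain a convex combination, use convexity, and change the coefficient back. Each change costs at most $C_0\eps b^p$. Therefore
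\begin{equation}\label{almostconvex}
V((1-\theta')B'+\theta B)\le(1-\theta')V(B')+\theta V(B)+e(B')+e(B),
\end{equation}
where $e(B)\coloneqq C_0\eps V(B)$ if $|B|\ge r$, and $e(B)\coloneqq0$ otherwise.

Let $\cF$ be the bounded set of triples of the two types
\begin{align*}
&(A',B',H(A',B')),&&|A'|,|B'|<r,\\
&\big(0,(1-\theta')B',(1-\theta')V(B')+e(B')\big),&&r\le|B'|\le r\exp(1/\eps).
\end{align*}
Define
\[
U(Z)\coloneqq\sup_{(A,B,\kappa)\in\cF}\big(H(A,B+Z)-\kappa\big)^+ .
\]
This function is convex and $\cR$-invariant and has the required growth. Hence it satisfies \eqref{S3}, by the Lipschitz estimate for convex functions and Young's inequality. Inequality \eqref{S1} holds for every triple in $\cF$, and $U(0)=0$ by \eqref{almostconvex} with $B=0$. Moreover,
\begin{equation}\label{Utheta}
U(\theta(B)B)\le(\theta(B)+C_0\eps)V(B)\qquad\text{if }|B|\ge r.
\end{equation}
For triples of the second type the required bound is \eqref{almostconvex}. For those of the first type it follows from \eqref{almostconvex} with $\theta'=e(B')=0$, since $|H(A',\cdot)-V|\le C_0r\le C_0\eps V(B)$ by (ii).

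We now check \eqref{S2} with all of $\cF$ allowed. If $|A|,|B|<r$, use $(A,B,H(A,B))$. If $|B|<r\le|A|$, use $(0,B,V(B))$. If $r\le|B|\le r\exp(1/\eps)$, use the triple of the second type with $B'=B$. For larger $B$ we have $\theta(B)=1$, and we use $(0,0,V(0))$. In the last three cases the value is at most $\Psi(A)+(1+C_0\eps)V(B)\preceq H(A,B)$, by \eqref{Utheta} and the choice of $r$. Finally, by \eqref{S3} and the Lipschitz continuity of $\Psi$, we may replace $\cF$ by a sufficiently dense finite subset.
\end{proof}

\subsection{The interfacial energy: reduction to a network}

For $q\in\N$ let $P\coloneqq\partial Q\cap q^{-1}\Z^N$. For $v\colon P\to\R^N$, let $\hat v$ be its piecewise multilinear interpolation on $\partial Q$, and set
\[
\cD(v)\coloneqq\inf\Big\{\int_Q\Psi(\nabla w)\de x:\ w\text{ Lipschitz},\ w=\hat v\text{ on }\partial Q\Big\}.
\]
Then $\cD$ is a gauge, and $\cD(Mx|_P)=\Psi(M)$ by Jensen's inequality. A cut-off in a thin boundary layer shows that every Lipschitz map $w$ satisfies
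\begin{equation}\label{layer}
\cD(v)\le\int_Q\Psi(\nabla w)\de x+C_0\int_{\partial Q}|w-\hat v|\de\cH^{N-1}.
\end{equation}
A \emph{network} is a finite set $X\supset P$ with finitely many oriented edges $e$. Each edge has distinct endpoints $e^-,e^+\in X$ and carries a non-negative multiple $\gamma_e$ of an element of $\cG$. The cost of a map $T\colon X\to\R^N$ is
\[
\cN(T)\coloneqq\sum_e\gamma_e\big(T(e^+)-T(e^-)\big).
\]

\begin{lemma}\label{network}
There are $q\in\N$ and a network such that:
\begin{itemize}
\item[(a)] $\cN(T)\ge\cD(T|_P)$ for every $T\colon X\to\R^N$;
\item[(b)] for every $M\in\M$ there is $T_M\colon X\to\R^N$ with $T_M(a)=Ma$ for $a\in P$, $|T_M|\le C|M|$, and $\cN(T_M)\le(1+\eps)^2\Psi(M)$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step 1: linear families.} We claim that, for $\eta>0$,
\begin{equation}\label{stable}
\begin{gathered}
\sum_k\gamma(L_k\lambda)\le\gamma(\lambda)+\eta|\lambda|\quad\text{for all }\gamma\in\cG,\ \lambda\in\R^N\\
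\Longrightarrow\quad\sum_k\Psi(L_kM)\le\Psi(M)+C_0\eta|M|\quad\text{for all }M\in\M.
\end{gathered}
\end{equation}
In the frame-indifferent case, apply (vi) to $L_k/(1+\eta)$. In the other case put $t_k\coloneqq((L_k)_{11})^+$. Test $|\lambda_i|$ at $e_l$ for $l\ne i$, test $|\lambda_1-\lambda_i|$ at $e_1+e_i$, and test $(\pm\lambda_1)^+$ at $e_1$. This gives $\sum_k|L_k-t_kI|\le C_0\eta$ and $\sum_kt_k\le1+\eta$, whence \eqref{stable}.

\emph{Step 2: the graph.} Approximate $\{\Psi\le1\}$ from inside by a rational polytope. This gives non-zero integer matrices $M_1=I,M_2,\dots,M_m$ such that every $M$ can be written as
\begin{equation}\label{cone}
M=\sum_it_iM_i,\qquad t_i\ge0,\qquad\sum_it_i\Psi(M_i)\le(1+\eps)\Psi(M).
\end{equation}
From here to the end of the proof, $C$ is independent of $q$. Let $\iota(x)\coloneqq(M_1x,\dots,M_mx)\in(\R^N)^m$, and let $\pi_i(z)\coloneqq z_i$ be the projection on the $i$-th factor. Let $X$ be the set of points of $q^{-3}\Z^{Nm}$ in a large fixed ball around $\iota(\overline Q)$. We identify $P$ with $\iota(P)\subset X$.

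Take one edge $e=(z,z',\gamma)$ for each ordered pair of distinct points of $X$ and each $\gamma\in\cG$. For $T\colon X\to\R^N$, define vectors indexed by the edges by
\[
\alpha_e(T)\coloneqq\gamma(T(z')-T(z)),\qquad\bar\alpha_e\coloneqq\sum_i\alpha_e(\pi_i)+q^{-3}.
\]

\emph{Step 3: nonlinear families.} We claim that, for every finite family $T_k\colon X\to\R^N$,
\begin{equation}\label{poly}
\sum_k\alpha(T_k)\le\bar\alpha\ \text{ componentwise}\quad\Longrightarrow\quad\sum_k\cD(T_k|_P)\le\sum_i\Psi(M_i)+\frac Cq .
\end{equation}
Extend each $T_k$ to be constant on the half-open lattice cubes. On a fixed neighbourhood of $\iota(\overline Q)$ we then have
\begin{equation}\label{joint}
\sum_k\gamma(T_k(z')-T_k(z))\le\sum_i\gamma(z_i'-z_i)+Cq^{-3}\qquad\text{for all }\gamma\in\cG.
\end{equation}
Let $\tilde T_k$ be the mollification of $T_k$ at scale $1/q$. By Jensen's inequality the $\tilde T_k$ also satisfy \eqref{joint}. Using \eqref{joint} with $\gamma=|\cdot|$ inside the convolutions, we get the pointwise bounds
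\[
\sum_k|\tilde T_k-T_k|\le C/q,\qquad\sum_k|\nabla^2\tilde T_k|\le Cq .
\]
Now apply \eqref{joint} to $\tilde T_k$, with an increment $q^{-2}\lambda$, $|\lambda|=1$, in the $i$-th variable only. Denote by $\partial_i\tilde T_k\in\M$ the derivative in that variable. Taylor's formula with integral remainder gives
\[
\sum_k\gamma\big(\partial_i\tilde T_k(z)\lambda\big)\le\gamma(\lambda)+C/q .
\]
The maps $w_k\coloneqq\tilde T_k\circ\iota$ have gradients $\sum_i\partial_i\tilde T_k\,M_i$. By \eqref{stable},
\[
\sum_k\Psi(\nabla w_k)\le\sum_i\sum_k\Psi(\partial_i\tilde T_k\,M_i)\le\sum_i\Psi(M_i)+C/q\qquad\text{in }Q.
\]
At $x\in\partial Q$, the interpolation $\hat T_k(x)$ of $T_k|_P$ is a convex combination of values of $T_k$ at points within $C/q$ of $\iota(x)$, with weights independent of $k$. So $\sum_k|w_k-\hat T_k|\le C/q$ on $\partial Q$, and \eqref{layer} yields \eqref{poly}.

\emph{Step 4: the weights.} For vectors $\alpha\ge0$ let
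\[
f(\alpha)\coloneqq\sup\Big\{\sum_k\cD(T_k|_P):\ \sum_k\alpha(T_k)\le\alpha\Big\},
\]
the supremum being over finite families. This function is non-negative, monotone, superadditive, and positively homogeneous. It is finite, by \eqref{poly} and because $\bar\alpha$ has positive entries. Being concave, $f$ has a supergradient $\mathbf c$ at the interior point $\bar\alpha$. Homogeneity gives $f(\bar\alpha)=\mathbf c\cdot\bar\alpha$ and $0\le f(\alpha)\le\mathbf c\cdot\alpha$ for all $\alpha\ge0$. In particular $\mathbf c\ge0$.

Give the edge $e=(z,z',\gamma)$ the gauge $\gamma_e\coloneqq\mathbf c_e\gamma$. Then $\cD(T|_P)\le f(\alpha(T))\le\cN(T)$, which is (a). In particular $\cN(\pi_i)\ge\Psi(M_i)$ for each $i$. On the other hand,
\[
\sum_i\cN(\pi_i)\le\mathbf c\cdot\bar\alpha=f(\bar\alpha)\le\sum_i\Psi(M_i)+C/q .
\]
Hence $\cN(\pi_i)\le(1+\eps)\Psi(M_i)$ for every $i$ if $q$ is large. By \eqref{cone}, $T_M\coloneqq\sum_it_i\pi_i$ satisfies (b).
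\end{proof}

\subsection{Construction of the medium}

The state $j$ will be stored in bodies that we call \emph{switches}. They are provided by the next lemma, which is proved in Appendix~\ref{app}.

\begin{lemma}\label{switch}
Let vectors $w_{j,l}\in\R^N$, $1\le l\le n$, and matrices $F_j\in\M$ be given for finitely many indices $j$. In any non-empty open set there is a closed box $Y$, with distinct points $z_1,\dots,z_n$ (the \emph{ports}) interior to one face, and there are smooth maps $y_j\colon\R^N\to\R^N$ such that
\[
y_j(z_l)=w_{j,l},\qquad\int_Y\nabla y_j\de x=F_j,
\]
and such that the following holds for all small $\delta>0$. For $x\in Y^\delta$, the wells $\cR\nabla y_j(x)$ are at uniformly positive distance from each other. If $\cW_Y(x)$ denotes their union, then for every $\beta>0$ there is $C_{\beta,\delta}$ such that each $u\in SBV(Y^\delta;\R^N)$ admits an index $j$, $R\in\cR$, and $b\in\R^N$ with
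\begin{multline}\label{rigid}
\int_{Y^\delta}\big(|u-b-Ry_j|+|\nabla u-R\nabla y_j|\big)\de x\\
\le\beta+C_{\beta,\delta}\Big(\int_{Y^\delta}\dist(\nabla u,\cW_Y(x))\de x+|D^su|(Y^\delta)\Big).
\end{multline}
\end{lemma}

\subsubsection*{The graph}
Fix the states of Lemma~\ref{states} and the network of Lemma~\ref{network}. Choose $L>0$ with $\cD(v)\le L\sum_{a\in P}|v(a)|$ for all $v$, and put
\[
\sigma\coloneqq\eps/\#P,\qquad\Lambda\coloneqq L/(2\sigma).
\]
In the interior of $Q$ we place the following objects, with disjoint closures.
\begin{itemize}
\item For each $a\in P$, a switch $Y_a$ with $F_j=0$ and four ports $a^0,a',a^+,a^-$, where
\[
y_{a,j}(a^0)=0,\qquad y_{a,j}(a')=-A_ja,\qquad y_{a,j}(a^\pm)=\pm\Lambda A_ja .
\]
\item A switch $Y_*$ with $F_j=B_j$ and ports $a_*^\pm$, $a\in P$, where $y_{*,j}(a_*^\pm)=\pm\Lambda A_ja$.
\item An open ball $O$, and one point for each vertex in $X\setminus P$.
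\end{itemize}
The vertices of our graph are these points, the ports, and the points of $P\subset\partial Q$. There are three kinds of edges:
\begin{enumerate}
\item the edges of the network, with each vertex $a\in P$ replaced by the port $a'$;
\item an edge from $a$ to $a^0$ with $\gamma_e=L|\cdot|$, for each $a\in P$;
\item an edge from $a^\pm$ to $a_*^\pm$ with $\gamma_e=\sigma|\cdot|$, for each $a\in P$ and each sign.
\end{enumerate}
The switches $Y_a$ subtract the affine map $A_jx$ from the data that reach the network. The edges of the third kind are so weak that the switches translate almost freely. They nevertheless synchronize the switches, because they carry signals of large amplitude $\Lambda$.

Since $N\ge3$, we can draw the edges as simple polygonal arcs $\Gamma_e$ that miss $\overline O$ and that meet each other, the boxes, the vertices, and $\partial Q$ only at their own endpoints. We repeat the whole configuration periodically. Adjacent cells share the points of $P+\Z^N$ on their common boundary.

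\subsubsection*{The densities}
Three parameters remain: a small $\delta$, a large $K$, and a small $\eta$, to be chosen in this order. From now on $C$ is independent of them, and $C_\delta$ may depend on $\delta$.

Let $\rho_\delta$ be a standard radial mollifier supported in the ball of radius $\delta$. If $t_e$ is the unit tangent to $\Gamma_e$, define
\[
J_e(x)\coloneqq\int_{\Gamma_e}\rho_\delta(x-x')t_e(x')\de\cH^1(x').
\]
For $u\in SBV_{\rm loc}$ and $v\coloneqq u*\rho_\delta$, integrating $\nabla v$ along $\Gamma_e$ gives
\begin{equation}\label{flux}
v(e^+)-v(e^-)=\int\nabla u\,J_e\de x+\int_{S_u}(J_e\cdot\nu_u)[u]\de\cH^{N-1}.
\end{equation}
Let $L_e$ be a Lipschitz constant of $\gamma_e$. Set $\psi_e(x,\lambda,\nu)\coloneqq|J_e(x)|\gamma_e(\lambda)$ if $\cR=SO(N)$, and $\psi_e(x,\lambda,\nu)\coloneqq\gamma_e((J_e(x)\cdot\nu)\lambda)$ otherwise. In both cases $\psi_e\ge\gamma_e((J_e\cdot\nu)\lambda)$, with equality when $J_e$ is parallel to $\nu$.

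For $i=1,2$, let $\chi_i$ be a continuous periodic function with values in $[0,1]$, equal to $1$ on the $i\delta$-neighbourhood of the boxes and to $0$ outside their $(i+1)\delta$-neighbourhood. For $a\in P\cup\{*\}$ and $x\in Y_a^{3\delta}$ put
\[
\cW(x)\coloneqq\{t\xi:\ \xi\in\cW_{Y_a}(x),\ \chi_1(x)\le t\le\chi_2(x)\}.
\]
Put $\cW(x)\coloneqq\{0\}$ in the rest of $Q$, and extend periodically. These compact sets are bounded independently of $\delta$ and depend continuously on $x$. Let $d(x,\xi)\coloneqq\dist(\xi,\cW(x))$.

Take a continuous $m\ge0$, supported in the interior of $Y_*$, with $\int m=1$. Define
\[
\kappa(x,\xi)\coloneqq m(x)\min_{j,\,R\in\cR}\{\kappa_j+L'|\xi-R\nabla y_{*,j}(x)|\},
\]
with $L'$ so large that the minimum equals $\kappa_j$ on the $j$-th well. By \eqref{S3} and the coercivity of $U$, there is a ball $O'\Subset O$ with $U(|O|Z/|O'|)\preceq U(Z)$ for all $Z$. Take $\zeta\in C_c(O;[0,1])$ equal to $1$ on $O'$. Extending $\kappa$ and $\zeta$ periodically, we set
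\begin{align*}
W(x,\xi)&\coloneqq(1-\zeta)K(d+d^p)+\zeta\,\frac{U(|O|\xi)}{|O|}+\kappa+\sum_eL_e|J_e|\,d,\\
\psi(x,\lambda,\nu)&\coloneqq(\eta+K\chi_1)|\lambda|+\sum_e\psi_e .
\end{align*}
The sums run over the periodic graph and are locally finite. This pair satisfies Assumptions~\ref{ass}. If $\cR=SO(N)$, it is frame-indifferent and $\psi=\tau(x)|\lambda|$.

\subsection{The lower bound}

We prove that $H\preceq H_{\hom}$. Let $u\in\cA_k(A)$ with $\langle\nabla u\rangle=B$, and let $v\coloneqq u*\rho_\delta$. Below, $d$ and $\kappa$ are evaluated at $(x,\nabla u(x))$. For the cell $Q$ define
\begin{gather*}
\Pi\coloneqq\int_{Q\setminus O}(d+d^p)\de x+\sum_{a\in P\cup\{*\}}|D^su|(Y_a^\delta),\qquad Z\coloneqq\int_O\nabla u\de x,\\
E_e\coloneqq L_e\int_{\R^N}|J_e|\,d\de x+\int_{S_u}\psi_e(x,[u],\nu_u)\de\cH^{N-1},\\
E_Q\coloneqq K\Pi+U(Z)+\int_Q\kappa\de x+\sum_{\Gamma_e\subset\overline Q}E_e .
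\end{gather*}
Define $E_{Q+z}$ likewise for $z\in\Z^N$. Since $U$ is convex and $U(0)=0$, we have $U(\xi)\le C(|\xi|+|\xi|^p)$. So $W(x,\xi)\ge U(|O|\xi)/|O|$ on $O$ if $K$ is large. By Jensen's inequality, the average of $E_{Q+z}$ over the cells of $kQ$ is then at most $\cE(u)$.

We estimate $E_Q$ from below. Call a quantity \emph{negligible} if its modulus is at most $C\delta+C_\delta\Pi$, with constants independent of $u$.

\emph{The edges.} We have $|\nabla u|\le d+C$ in the $3\delta$-neighbourhood of the boxes, and $|\nabla u|=d$ elsewhere. The arcs leave the boxes transversally, so the integral of $|J_e|$ over that neighbourhood is at most $C\delta$. By \eqref{flux} and the sublinearity of $\gamma_e$,
\begin{equation}\label{edge}
E_e\ge\gamma_e(v(e^+)-v(e^-))-C\delta .
\end{equation}

\emph{The switches.} Apply \eqref{rigid} with $\beta=\delta^{N+1}$ to each switch $Y_a$, obtaining $(j_a,R_a,b_a)$. Write $(j,R)\coloneqq(j_*,R_*)$. Since $\rho_\delta\le C\delta^{-N}$, the difference
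\[
v(z)-b_a-R_ay_{a,j_a}(z)
\]
is negligible at every port $z$ of $Y_a$. The quantities
\[
\int_Q\kappa\de x-\kappa_j\qquad\text{and}\qquad Z'\coloneqq\int_{Q\setminus O}\nabla u\de x-RB_j
\]
are negligible too. For the second we use the values of the matrices $F_j$ and the bound $|Y_a^{3\delta}\setminus Y_a|\le C\delta$. We also have $|Z'|\le C+\Pi^{1/p}$. Distinguishing the cases $\Pi\le1$ and $\Pi>1$, we find that $|Z'|^p$ is negligible.

\emph{Synchronization.} For $a\in P$ let $\Delta_a\coloneqq R_aA_{j_a}a-RA_ja$. By \eqref{edge}, up to negligible terms, the two edges of the third kind attached to $Y_a$ contribute at least
\[
\sigma|b_a-b_*+\Lambda\Delta_a|+\sigma|b_a-b_*-\Lambda\Delta_a|\ge L|\Delta_a|.
\]
The edge of the second kind contributes at least $L|v(a)-b_a|$. By Lemma~\ref{network}(a), the edges of the first kind contribute at least $\cD(v')$, where $v'(a)\coloneqq b_a-R_aA_{j_a}a$. Since
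\[
v(a)-RA_ja=v'(a)+(v(a)-b_a)+\Delta_a,
\]
the choice of $L$ shows that $\sum_eE_e\ge\cD\big((v-RA_jx)|_P\big)$, up to a negligible term.

Let $B_Q\coloneqq\int_Q\nabla u\de x=RB_j+Z+Z'$. Choose $\delta$ so that the errors $C\delta$ are at most $\eps$, and then $K$ so that $K\Pi$ absorbs the errors $C_\delta\Pi$. Using \eqref{S3}, we arrive at
\begin{equation}\label{cell}
\kappa_j+U(B_Q-RB_j)+\cD\big((v-RA_jx)|_P\big)\preceq E_Q .
\end{equation}

\emph{Gluing.} Let $w$ be optimal to within $\eps$ in the definition of the last term on the left of \eqref{cell}. Put $\hat u\coloneqq RA_jx+w$ on $Q$. Interpolation preserves affine maps, so $\hat u=\hat v$ on $\partial Q$. By (ii), \eqref{S1}, and the $\cR$-invariance of $H$ and $U$,
\[
\int_QH(\nabla\hat u,B_Q)\de x\le H(RA_j,B_Q)+\int_Q\Psi(\nabla w)\de x\preceq E_Q .
\]
We do the same in every cell of $kQ$. The traces on the faces depend only on $v$, and $v-Ax$ is $kQ$-periodic. So the pieces form a Lipschitz map $\hat u$ with $\hat u-Ax$ periodic. The matrices $B_{Q+z}$ have average $B$. Averaging over the cells and applying (i), rescaled to $kQ$, we obtain $H(A,B)\preceq\cE(u)$.

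\subsection{The upper bound}

We prove that $H_{\hom}\preceq H$, provided that $\delta$ and then $\eta$ are small; $K$ plays no role here. Given $(A,B)$, let $j$ realize the minimum in \eqref{S2}, and put $M\coloneqq A-A_j$.

Set $b_a\coloneqq Aa$ for $a\in P$, and $b_*\coloneqq0$. Define values $v$ at the vertices as follows: $v(a)\coloneqq Aa$ on $P$, $v\coloneqq b_a+y_{a,j}$ at the ports of $Y_a$, and $v\coloneqq T_M$ on $X\setminus P$. Then $v(a')=Ma$, so the edges of the first kind cost $\cN(T_M)$. Those of the second kind cost nothing, and those of the third kind cost $2\sigma\sum_{a\in P}|Aa|$. Thus
\begin{equation}\label{graphcost}
\sum_{\Gamma_e\subset\overline Q}\gamma_e(v(e^+)-v(e^-))\le(1+\eps)^2\Psi(M)+C_0\eps|A| .
\end{equation}
Extend $v$ to the periodic graph so that $v-Ax$ is periodic.

On each arc fix a point interior to one of its segments. Cut the $2\delta$-neighbourhood of the periodic graph along the discs orthogonal to the arcs at these points. For small $\delta$, each resulting piece contains exactly one vertex. We define $u\in\cA_1(A)$ by prescribing it on $Q$:
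\begin{itemize}
\item $u\coloneqq b_a+y_{a,j}$ on $Y_a^{2\delta}$, for $a\in P\cup\{*\}$;
\item on the remaining part of each piece, $u$ equals the value of $v$ at its vertex;
\item $u(x)\coloneqq Zx/|O'|$ on $O'$, where $Z$ is chosen so that $\langle\nabla u\rangle=B$;
\item $u\coloneqq0$ in the rest of $Q$.
\end{itemize}
Note that $|Z-(B-B_j)|\le C\delta$.

Outside $O'$ we have $d(x,\nabla u)=0$, by the choice of $\chi_1$ and $\chi_2$. Hence, by \eqref{S3} and the choice of $O'$,
\[
\cB(u)\le\kappa_j+U(|O|Z/|O'|)\preceq\kappa_j+U(B-B_j).
\]
The function $\chi_1$ vanishes on $S_u$. In the support of $J_e$, the map $u$ can jump in only two places. The first is the disc that cuts $\Gamma_e$. There $J_e$ is normal to the disc and has total flux $1$, so the contribution of $\psi_e$ is $\gamma_e(v(e^+)-v(e^-))$. The second is a part of $\partial Y_a^{2\delta}$ within $C\delta$ of a port. There the jump is at most $C\delta$, the area is at most $C\delta^{N-1}$, and $|J_e|\le C\delta^{1-N}$, uniformly in $(A,B)$. By \eqref{graphcost},
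\[
\cS(u)\le(1+\eps)^2\Psi(M)+C_0\eps|A|+C\delta+\eta\,C_\delta(1+|A|+|B|).
\]
Condition (iii) gives $1+|A|+|B|\le C_0(1+H(A,B))$. Together with \eqref{S2}, this proves $\cE(u)\preceq H(A,B)$.

\subsection{Conclusion}

The two bounds give $|H_{\hom}-H|\le C_0\eps(1+H)$. Evaluate at $(tM,0)$, divide by $t$, and let $t\to+\infty$. We get $|\Psi_{\hom}-\Psi|\le C_0\eps\Psi$. By (iv) and Proposition~\ref{necessary}, $|h_{\hom}-h|\le C_0\eps h$. Since $\eps$ is arbitrary, Theorem~\ref{thm_main} follows. \qed

\begin{proof}[Proof of Theorem~\ref{thm_bounds}]
The bounds follow from Theorem~\ref{thm_main} and Proposition~\ref{norms}. For any norm $\Psi$ on $\M$, the pair
\[
H(A,B)=\Psi(A-B)+|B|^p,\qquad h(\lambda,\nu)=\Psi(\lambda\otimes\nu)
\]
satisfies (i)--(iv), so it is attainable by arbitrary media. For $\Psi=\Psi_\phi^\pm$, and for convex combinations of these two norms, it also satisfies (v) and (vi). The Frobenius norm violates (vi), because $|I|=\sqrt N<1/\beta_N=\Psi^-_{|\cdot|}(I)$ by \eqref{meanwidth}.
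\end{proof}

\begin{remark}
The obstruction is quantitative. For $N=3$ we have $\beta_3=1/2$. If a frame-indifferent medium satisfies \eqref{attain} for the pair \eqref{frob}, then Proposition~\ref{norms} gives $2(1-\eps)\le\Psi_{\hom}(I)\le\sqrt3(1+\eps)$. Hence $\eps\ge7-4\sqrt3>0.07$, whatever the microstructure and the contrast.
\end{remark}

\appendix
\section{Construction of the switches}\label{app}

\begin{proof}[Proof of Lemma~\ref{switch}]
Translating and dilating the independent variable only multiplies the $F_j$ by a constant. We may therefore disregard the position and the size of $Y$. We take the indices $j$ to be positive integers.

\emph{Step 1: the maps.} Let $\Theta(s)\in SO(N)$ be the product, over $i=1,\dots,N-1$, of the rotations by the angle $2\pi2^is$ in the plane of $e_i$ and $e_{i+1}$. The $i$-th factor has frequencies $0$ and $\pm2^i$, and no non-trivial signed sum of distinct powers of $2$ vanishes. So the mean of $\Theta$ over $(0,1)$ is the product of the means of the factors. These are coordinate projections whose product is $0$.

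With $x'\coloneqq x-x_1e_1$, define
\[
\Phi(x)\coloneqq\int_0^{x_1}\Theta(s)e_1\de s+\Theta(x_1)x',\qquad\text{so that}\qquad\nabla\Phi=\Theta(x_1)+\Theta'(x_1)x'\otimes e_1 .
\]
Let $Y\coloneqq[0,n+1]\times[-r,r]^{N-2}\times[-r,0]$ and $z_l\coloneqq le_1$. For small $r>0$,
\[
\det\nabla\Phi>0\ \text{ on }Y,\qquad\Phi(z_l)=0,\qquad\int_Y\nabla\Phi\de x=0 .
\]
Choose smooth maps $f_j$ with $f_j(z_l)=w_{j,l}$ and $\int_Y\nabla f_j\de x=F_j$. By the divergence theorem, the second condition can be met by adding bumps on the faces, away from the ports. Set $y_j\coloneqq\mu j\Phi+f_j$, with $\mu$ large. These maps have the required values and integrals.

\emph{Step 2: monotonicity on the wells.} Let $\mathsf q(\xi,\xi')\coloneqq(\cof\xi-\cof\xi'):(\xi-\xi')$. Since $(\cof F)F^T=(\det F)I$, we have $\mathsf q(\xi F,\xi'F)=(\det F)\,\mathsf q(\xi,\xi')$. For rotations $R,R'$ and $j\ne k$,
\[
\mathsf q(R,R')=|R-R'|^2,\qquad\mathsf q(jR,kR')\ge N(j^{N-1}-k^{N-1})(j-k)>0 .
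\]
As $\mu\to\infty$, $\nabla y_j/\mu\to j\nabla\Phi$ locally uniformly. We can thus fix $\mu$ such that, on a compact neighbourhood of $Y$, $\det\nabla y_j>0$ and $\mathsf q$ is positive on pairs from different wells. On that neighbourhood the wells are uniformly separated, and
\begin{equation}\label{mono}
\mathsf q(\xi,\xi')\ge c|\xi-\xi'|^2\qquad\text{for all }\xi,\xi'\in\cW_Y(x).
\end{equation}
Let $\delta$ be so small that the convex set $Y^\delta$ lies in this neighbourhood.

\emph{Step 3: exact solutions.} Let $w$ be Lipschitz with $\nabla w\in\cW_Y(x)$ a.e.\ in $Y^\delta$, and write $\nabla w=R(x)\nabla y_{j(x)}$. We claim that $j$ and $R$ are constant. For small $z\in\R^N$ put $w^z\coloneqq w(\cdot+z)-w$. The wells are Lipschitz in $x$, so \eqref{mono} and Young's inequality give
\[
\mathsf q(\nabla w(x+z),\nabla w(x))\ge c|\nabla w^z(x)|^2-C|z|^2 .
\]
Let $\vartheta\in C_c^\infty(Y^\delta)$. Test the identities $\operatorname{div}\cof\nabla w=0$ and $\operatorname{div}\cof\nabla w(\cdot+z)=0$ with $\vartheta^2w^z$, and subtract. As $|w^z|\le C|z|$, we get
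\[
c\int\vartheta^2|\nabla w^z|^2\de x\le C|z|\int|\vartheta||\nabla\vartheta||\nabla w^z|\de x+C|z|^2 .
\]
Hence $\int\vartheta^2|\nabla w^z|^2\de x\le C|z|^2$. By the separation of the wells,
\[
|j(x+z)-j(x)|\le C(|\nabla w^z(x)|+|z|).
\]
So the integer-valued function $j$ belongs to $W^{1,2}_{\rm loc}(Y^\delta)$ and is constant. Locally, $y_j$ is a diffeomorphism and $w\circ y_j^{-1}$ has its gradient in $SO(N)$. A Lipschitz map with this property on a connected open set is affine \cite{Re}. Thus $R$ is constant too.

\emph{Step 4: approximate solutions.} Let $t(u)$ be the quantity in parentheses on the right of \eqref{rigid}. By the Poincar\'e inequality, the left-hand side is at most $C(1+t(u))$ for any $j,R$ and a suitable $b$. This proves \eqref{rigid} when $t(u)$ is bounded away from $0$. By the Poincar\'e inequality again, it remains to show that $t(u_n)\to0$ implies $\nabla u_n\to R\nabla y_j$ in $L^1$ along a subsequence, for some $j$ and some $R\in\cR$.

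Let $w_n$ be given by Lemma~\ref{trunc}. Up to constants and a subsequence, $w_n$ converges weakly$^*$ in $W^{1,\infty}$ to a map $w$, and $\nabla w_n$ generates a Young measure $\nu_x$ supported in $\cW_Y(x)$. Minors are weakly$^*$ continuous (see \cite{Mu}), and $\cof\xi:\xi=N\det\xi$. Therefore, for a.e.\ $x$,
\[
\iint\mathsf q(\xi,\xi')\de\nu_x(\xi)\de\nu_x(\xi')=2N\det\nabla w-2\cof\nabla w:\nabla w=0 .
\]
By \eqref{mono}, $\nu_x$ is a Dirac mass. So $\nabla u_n\to\nabla w$ in $L^1$ and $\nabla w\in\cW_Y(x)$ a.e. Step~3 completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Al} G.~Alberti, \emph{A Lusin type theorem for gradients}, J. Funct. Anal. 100 (1991), 110--118.
\bibitem{AMMZ} M.~Amar, J.~Matias, M.~Morandotti, E.~Zappale, \emph{Periodic homogenization in the context of structured deformations}, Z. Angew. Math. Phys. 73 (2022).
\bibitem{AFP} L.~Ambrosio, N.~Fusco, D.~Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.
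\bibitem{BMZ} A.~C.~Barroso, J.~Matias, E.~Zappale, \emph{A global method for relaxation for multi-levelled structured deformations}, arXiv:2309.09307.
\bibitem{CES} M.~Camar-Eddine, P.~Seppecher, \emph{Determination of the closure of the set of elasticity functionals}, Arch. Ration. Mech. Anal. 170 (2003), 211--245.
\bibitem{CGN} A.~Chambolle, M.~Goldman, M.~Novaga, \emph{Plane-like minimizers and differentiability of the stable norm}, arXiv:1205.1289.
\bibitem{CT} A.~Chambolle, G.~Thouroude, \emph{Homogenization of interfacial energies and construction of plane-like minimizers in periodic media through a cell problem}, Netw. Heterog. Media 4 (2009), 127--152.
\bibitem{CF} R.~Choksi, I.~Fonseca, \emph{Bulk and interfacial energy densities for structured deformations of continua}, Arch. Rational Mech. Anal. 138 (1997), 37--103.
\bibitem{CCCJZ} D.~A.~Cohen, M.~C.~Cooper, P.~Creed, P.~G.~Jeavons, S.~\v Zivn\'y, \emph{An algebraic theory of complexity for discrete optimization}, SIAM J. Comput. 42 (2013), 1915--1939.
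\bibitem{DPO} G.~Del Piero, D.~R.~Owen, \emph{Structured deformations of continua}, Arch. Rational Mech. Anal. 124 (1993), 99--155.
\bibitem{DO} L.~Deseri, D.~R.~Owen, \emph{Toward a field theory for elastic bodies undergoing disarrangements}, J. Elasticity 70 (2003), 197--236.
\bibitem{DJT} J.~Diestel, H.~Jarchow, A.~Tonge, \emph{Absolutely Summing Operators}, Cambridge University Press, 1995.
\bibitem{DF} D.~Donati, M.~Friedrich, \emph{Structured deformations for energies with general surface terms}, arXiv:2606.10556.
\bibitem{EKM} D.~Engl, C.~Kreisbeck, M.~Morandotti, \emph{Characterizing BV- and BD-ellipticity for a class of positively 1-homogeneous surface energy densities}, arXiv:2402.15450.
\bibitem{FKP} I.~Fonseca, D.~Kinderlehrer, P.~Pedregal, \emph{Energy functionals depending on elastic strain and chemical composition}, Calc. Var. Partial Differential Equations 2 (1994), 283--313.
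\bibitem{FG} G.~A.~Francfort, A.~Giacomini, \emph{Periodic homogenization in scalar Hencky plasticity}, arXiv:2609.31404.
\bibitem{Ga} D.~J.~H.~Garling, \emph{Absolutely $p$-summing operators in Hilbert space}, Studia Math. 38 (1970), 319--331.
\bibitem{LDR} H.~Le Dret, A.~Raoult, \emph{Variational convergence for nonlinear shell models with directors and related semicontinuity and relaxation results}, Arch. Ration. Mech. Anal. 154 (2000), 101--134.
\bibitem{MC} G.~W.~Milton, A.~V.~Cherkaev, \emph{Which elasticity tensors are realizable?}, J. Eng. Mater. Technol. 117 (1995), 483--493.
\bibitem{Mu} S.~M\"uller, \emph{Variational models for microstructure and phase transitions}, Lecture Notes in Math. 1713, Springer, 1999, 85--210.
\bibitem{Re} Yu.~G.~Reshetnyak, \emph{On the stability of conformal mappings in multidimensional spaces}, Siberian Math. J. 8 (1967), 69--85.
\bibitem{S} M.~\v Silhav\'y, \emph{The general form of the relaxation of a purely interfacial energy for structured deformations}, Math. Mech. Complex Syst. 5 (2017), 191--215.
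\bibitem{Sv} V.~\v Sver\'ak, \emph{On Tartar's conjecture}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 10 (1993), 405--412.
\bibitem{Zh} K.~Zhang, \emph{A construction of quasiconvex functions with linear growth at infinity}, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) 19 (1992), 313--326.
\end{thebibliography}

\end{document}
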